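# Testing Unique Stationarity in Distributed LQG Control: ∀ℝ-Complete at Horizon Two, Undecidable Over All Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon, discrete-time Linear Quadratic Gaussian (LQG) control with linear output-feedback controllers of prescribed sparsity. Furieri and Kamgarpour call such a problem Uniquely Stationary (US) if all its stationary points are globally optimal. They gave two sufficient tests, Quadratic Invariance (QI) and convexity of the cost, and called for more general ones. We prove limits on such tests. First, under sparsity constraints convexity implies QI, while deciding US exactly from rational data is complete for the universal theory of the reals, already at horizon two. Second, we construct one time-invariant plant with nilpotent dynamics, and one decentralized information structure, for which no algorithm can decide from the rational stage and terminal weights whether the problem is US at every horizon. Both lower bounds hold when the optimum is known to be the zero controller, and when the task is only to distinguish problems with a single nondegenerate stationary point from problems with a spurious local minimum.

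## 1 Introduction

Power networks and vehicle fleets are operated by agents that each observe only part of the system. Such information constraints change the nature of LQG control. Linear policies may cease to be optimal [1], and discrete versions of the design problem are NP-hard [2]. Among linear policies, Quadratic Invariance (QI) characterizes the constraints that remain convex in the Youla parameter [3, 4].

Interest in model-free design has shifted attention to gradient methods that act directly on the controller [5]. Furieri and Kamgarpour [6] introduced the class of Uniquely Stationary (US) finite-horizon problems, on which projected gradient descent reaches the optimal cost. They showed that QI sparsity constraints give US problems, and exhibited a US problem that is not QI. Gradient dominance on sublevel sets was later established for all QI subspaces [7]. In infinite horizon, centralized full-order LQG control has no spurious local minima [8], whereas static decentralized gains can form exponentially many components [9].

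QI is easy to check, and for a time-invariant plant one check covers all horizons. It is asked in [6] for tests of US that go beyond QI and convexity. We are not aware of an earlier lower bound for this task. Hardness results for controller synthesis [2, 10, 11] concern the existence of a good controller, which is a different question. Convexity and the existence of local minima are NP-hard to decide for general quartic polynomials [12, 13], but LQG costs are very special polynomials. For instance, we will see that their convexity under sparsity constraints is easy to decide.

This paper makes two contributions. First, we prove that deciding US is $\forall\mathbb R$-complete, and hence co-NP-hard, already at horizon two. Second, we give a fixed stable plant and a fixed decentralized structure for which it is undecidable, given the cost weights, whether US holds at every horizon. Thus no algorithmically checkable family of certificates covers all problems that are US at every horizon, and the first horizon at which US fails has no computable bound. In all our instances the optimal controller is zero, and whenever US fails there is a spurious local minimum.

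Several ingredients come from earlier work. Our plants are built from signalling stages like those of [1, 14]. Repeated squaring is a standard way to produce tiny quantities in real algebraic reductions [15]. The encoding of words by rotations and quaternions follows [16, 17]. Balancing a penalty against a reward that decays with the length of a computation is analogous to the marker construction for spin chains in [18]. Our task is to realize these devices exactly in an LQG cost and to exclude all unintended stationary points, including those that use controller memory.

*Paper structure:* Section 2 gives the background and a realization lemma. Section 3 treats a given horizon and Section 4 treats all horizons. Section 5 concludes. The lemmas are proved in the Appendix.

## 2 Background and Problem Statement

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm of a vector or finite sequence, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a binary matrix $\mathbf S$, the subspace $\mathrm{Sparse}(\mathbf S)$ consists of the matrices that vanish wherever $\mathbf S$ does. Products of binary matrices are Boolean. $T_N$ is the $N\times N$ lower triangular matrix of ones.

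The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. The complementary problems form $\forall\mathbb R$.

Throughout,

$$f(s)=\frac{s}{1+s},\qquad g(s)=sf'(s)=\frac{s}{(1+s)^2},\qquad \mathcal DF(a)=\tfrac12\,a^{\mathsf T}\nabla F(a).$$

The radial derivative $\mathcal DF$ vanishes at stationary points of $F$. For a quadratic form $q$ we have $\mathcal Dq=q$, and $\mathcal D f(q)=g(q)$ if $q\ge0$.

### 2.2 Problem setup

We use the model of [6]:

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t.$$

The initial state and the noises are independent and Gaussian. The noises have mean zero, and $v_t$ has positive definite covariance. The stacked inputs and outputs satisfy $\mathbf u=\mathbf K\mathbf y$. Given a block lower triangular pattern $\mathbf S$, problem $\mathcal P_K$ is

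$$\min_{\mathbf K\in\mathrm{Sparse}(\mathbf S)}J(\mathbf K),\qquad J(\mathbf K)=\mathbb E\Big[\sum_{t=0}^{N-1}\big(x_t^{\mathsf T}M_tx_t+u_t^{\mathsf T}R_tu_t\big)+x_N^{\mathsf T}M_Nx_N\Big],$$

where $M_t\succeq0$ and $R_t\succ0$.

Let $\mathbf G$ be the strictly block lower triangular map from $\mathbf u$ to $\mathbf y$. By [6, Lemmas 1 and 2], $J$ has compact sublevel sets and is a convex quadratic function of the finite sum

$$\mathbf Q=\sum_{i\ge0}\mathbf K(\mathbf G\mathbf K)^i. \tag{1}$$

The input cost caused by the sensor noise gives $J\ge\gamma\|\mathbf Q\|_F^2$ for some $\gamma>0$.

A *time-invariant decentralized instance* consists of:

- a plant, given by constant matrices $A,B,C$, constant noise covariances and a zero-mean initial state;
- a block diagonal pattern $S$, with one rectangular block of ones for each agent;
- constant stage weights $M,R$ and a terminal weight $M_{\mathrm f}$.

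It defines a problem $\mathcal P_K$ for each $N$, with $M_N=M_{\mathrm f}$ and $\mathbf S=T_N\otimes S$. Each agent may thus use the whole history of its own measurements.

### 2.3 Unique stationarity and its known tests

Stationary points, local minimizers and Hessians always refer to the restriction of $J$ to $\mathrm{Sparse}(\mathbf S)$.

**Definition 1.** Problem $\mathcal P_K$ is *US* if every stationary point is a global minimizer [6]. We call it *benign* if it has exactly one stationary point and the Hessian there is positive definite. A local minimizer is *spurious* if it is not global.

A benign problem is US. By compactness, it is also gradient dominated on every sublevel set, the property used in [7]. A problem with a spurious local minimizer has neither property. Our lower bounds concern the distinction between these two cases, so they apply to both properties.

Let $\boldsymbol\Delta$ be the pattern of $\mathbf G$. The first test in [6] is the QI condition $\mathbf S\boldsymbol\Delta\mathbf S\le\mathbf S$. The second is convexity of $J$, which is illustrated there with a subspace that ties gains across time. For sparsity constraints, the second test adds nothing to the first.

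**Proposition 1.** *The cost $J$ is convex on $\mathrm{Sparse}(\mathbf S)$ if and only if $\mathbf S\boldsymbol\Delta\mathbf S=0$.*

*Proof.* The condition says that $\mathbf{KGK}$ vanishes identically on $\mathrm{Sparse}(\mathbf S)$. If it holds, then $\mathbf Q=\mathbf K$ and $J$ is convex.

Conversely, by causality no monomial in (1) contains an entry of $\mathbf K$ twice. So $J$ is quadratic along each coordinate axis. Let $\mathbf E_1,\dots,\mathbf E_D$ be the coordinate basis of the subspace. If $J$ is convex, then

$$\gamma\|\mathbf Q\|_F^2\le J\Big(\sum_ik_i\mathbf E_i\Big)\le\frac1D\sum_iJ(Dk_i\mathbf E_i)=O(1+|k|^2).$$

Hence the polynomial map $\mathbf K\mapsto\mathbf Q$ has degree at most one, and its quadratic part $\mathbf{KGK}$ vanishes. ∎

### 2.4 A family of realizable cost functions

Fix rational $d\times d$ matrices $H\succeq I$ and $\Gamma$ with $\|\Gamma\|\le1/12$. Fix also finitely many nonzero rational matrices $\Theta_j\succeq0$ and nonzero rationals $\tau_j$ of either sign. For $a=(a_0,\dots,a_{3N-1})$ with $a_n\in\mathbb R^d$, and with $a_{-1}=0$, define

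$$F_N(a)=\sum_{n=0}^{3N-1}\big(a_n^{\mathsf T}Ha_n+2a_n^{\mathsf T}\Gamma a_{n-1}\big)+\sum_{n=0}^{3N-4}\sum_j\tau_jf(a_n^{\mathsf T}\Theta_ja_n). \tag{2}$$

We call the indices $n$ *sites*.

**Lemma 1.** *From these data one can compute in polynomial time a rational time-invariant decentralized instance with $A^4=0$. Its plant and pattern depend only on the $\Theta_j$ and the signs of the $\tau_j$. For every $N$ such that $F_N(a)\ge\gamma|a|^2$ for some $\gamma>0$ and all $a$, the following hold.*

1. *$\mathbf K=0$ is the unique global minimizer of $\mathcal P_K$.*
2. *If $\mathcal DF_N(a)>0$ for all $a\ne0$, then $\mathcal P_K$ is benign.*
3. *If $F_N$ has a nonzero local minimizer, then $\mathcal P_K$ has a spurious local minimizer.*

In this instance, $a_n$ is the gain with which an agent transmits a scalar measurement. A receiver that must estimate the transmitted signal pays more as the gain grows. A receiver that must estimate the underlying source pays less. This gives both signs of $\tau_j$.

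Both reductions start from the function

$$\varphi(s)=s+\tfrac{32}{3}f(3s)-12f(s).$$

**Lemma 2.** *We have $\varphi'(0)=21$ and $\varphi'(1)=\varphi''(1)=0$. For $s=r^2$ with $r\ge0$,*

$$\varphi(s)\ge s/2,\qquad s\varphi'(s)\ge\tfrac15\min\{r,|r-1|\}^2. \tag{3}$$

So $\varphi(|a|^2)$ increases along every ray, with a flat inflection on the unit sphere. We add penalties for violating certain equations, together with a very small reward. The reward turns the inflection into a local minimum only if the equations have an exact solution.

## 3 Complexity of Unique Stationarity at a Given Horizon

In this section the input lists $\mathbf S$ and rational problem data for every time step.

**Theorem 1.** *Deciding whether $\mathcal P_K$ is US is $\forall\mathbb R$-complete. Hardness holds for time-invariant decentralized instances with $N=2$. It holds under the promise that $\mathbf K=0$ is the unique global minimizer and that $\mathcal P_K$ either is benign or has a spurious local minimizer.*

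It is $\exists\mathbb R$-complete to decide whether integer polynomials of degree at most two have a common zero in the unit ball [19, Lemma 3.9]. Homogenize them with a variable $\chi_0$, and add the form $\chi_0^2-\sum_{i\ge1}\chi_i^2$, where the sum includes one new slack variable. It follows that deciding whether integer quadratic forms have a common nonzero real zero is $\exists\mathbb R$-hard. We call such a system *solvable* if they do. The proof of Theorem 1 uses the following version with a gap.

**Lemma 3.** *From a system of integer quadratic forms one can compute in polynomial time rational quadratic forms $q_1,\dots,q_m$ on some $\mathbb R^d$ with $|q_j(a)|\le|a|^2$, a coordinate $c$ of $a$, and a rational $\kappa\in(0,1]$, such that:*

1. *if the system is solvable, the $q_j$ have a common zero with $c\ne0$;*
2. *otherwise, $\sum_jq_j(a)^2>160\kappa c^4$ for all $a\neq0$.*

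*Proof of Theorem 1.* The problem fails to be US exactly when there are feasible $\mathbf K,\mathbf K'$ with $\mathbf K$ stationary and $J(\mathbf K')<J(\mathbf K)$. By (1), $J$ and its partial derivatives have arithmetic circuits of polynomial size. Introducing one variable for each gate proves membership in $\forall\mathbb R$.

For hardness, define for $|q|\le s$

$$W(s,q)=2f(s)-f(s+q)-f(s-q)=\frac{2q^2}{(1+s)(1+s+q)(1+s-q)}.$$

When $s$ and $q$ are quadratic forms in $a$,

$$\mathcal DW=\big(2-f(s)-f(s+q)-f(s-q)\big)W,\qquad|\mathcal DW|\le\tfrac12. \tag{4}$$

The bound follows from $0\le g\le1/4$. Take the data of Lemma 3, put $s=|a|^2$ and $\epsilon=1/(100(m+1))$, and let

$$\Psi(a)=\varphi(s)+\epsilon\Big[\sum_{j=1}^mW(s,q_j(a))-\kappa W(c^2,c^2)\Big].$$

The forms $s\pm q_j$ are positive semidefinite. So Lemma 1 applies, with $H=I$ and $\Gamma=0$, to

$$F_2=\sum_{n=0}^2\Psi(a_n)+\sum_{n=3}^5|a_n|^2.$$

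Its growth condition holds because $\Psi(a)\ge s/2-2\epsilon s\ge s/4$. By (3) and (4),

$$\mathcal D\Psi(a)>\tfrac1{100}-\tfrac12\epsilon(m+1)>0\qquad\text{whenever } s\ge3/2. \tag{5}$$

*Suppose the system is not solvable.* Let $0<s\le3/2$. By concavity of $f$, the factor in (4) is at least $2-3f(s)\ge1/5$. Moreover, $W(s,q_j)\ge q_j^2/8$ and $\mathcal DW(c^2,c^2)\le4c^4$. Therefore

$$\mathcal D\Psi(a)\ge\frac{\epsilon}{40}\Big(\sum_jq_j(a)^2-160\kappa c^4\Big)>0.$$

Together with (5), this gives $\mathcal DF_2>0$ away from zero. Hence $\mathcal P_K$ is benign.

*Suppose the system is solvable.* Then some unit vector has $\Psi<\varphi(1)$. On the unit sphere, the factor in (4) is at most $2-f(1)-f(2)=5/6$ for $W(1,q_j)$, since $f$ is subadditive. It is at least $5/6$ for $W(c^2,c^2)$, since $c^2\le1$. As $\varphi'(1)=0$, we obtain

$$\mathcal D\Psi(a)\le\tfrac56\big(\Psi(a)-\varphi(1)\big)\qquad\text{for }|a|=1. \tag{6}$$

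Minimize $\Psi$ over the shell $1\le|a|^2\le3/2$. The minimum is below $\varphi(1)$. By (6), a minimizer on the inner boundary could be improved by moving outward. By (5), one on the outer boundary could be improved by moving inward. So the minimizer is interior. Taking it as $a_0$, with all other $a_n=0$, gives a nonzero local minimizer of $F_2$. Hence $\mathcal P_K$ has a spurious local minimizer. ∎

## 4 Undecidability of Unique Stationarity Over All Horizons

A time-invariant decentralized instance is QI at every horizon exactly when $S\Delta_iS\le S$ for the patterns $\Delta_i$ of all the matrices $CA^iB$. By the Cayley–Hamilton theorem, this can be checked in polynomial time. We show that US admits no exact test of this kind, at any computational cost.

A *correspondence problem* consists of seven pairs $(\alpha_i,\beta_i)$ of binary words. A *solution* is a sequence $i_1=1,i_2,\dots,i_\ell$ with

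$$\alpha_{i_1}\cdots\alpha_{i_\ell}=\beta_{i_1}\cdots\beta_{i_\ell}.$$

Without the requirement $i_1=1$, this is Post's problem, which is undecidable for seven pairs [20]. Each pair can be listed first in turn, so our version is undecidable too.

**Theorem 2.** *There are a fixed rational time-invariant plant with $A^4=0$ and a fixed decentralized pattern $S$ with the following property. From any correspondence problem one can compute rational weights $(M,R,M_{\mathrm f})$ such that $\mathbf K=0$ is the unique global minimizer at every horizon, and:*

1. *if there is no solution, $\mathcal P_K$ is benign for every $N\ge1$;*
2. *if there is a solution, $\mathcal P_K$ has a spurious local minimizer for all sufficiently large $N$.*

### 4.1 Construction

Identify $\mathbb R^4$ with the quaternions, with unit $\mathbf 1$. Put $\pi(0)=(3+4\mathrm i)/5$ and $\pi(1)=(3+4\mathrm j)/5$, and extend $\pi$ multiplicatively to words. Define rational orthogonal maps $O_i$ and an integer $b$ by

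$$O_iz=\pi(\alpha_i)^{-1}z\,\pi(\beta_i),\qquad b=5^{\max_i\operatorname{length}(\alpha_i\beta_i)}.$$

**Lemma 4.** *If $\alpha_{i_1}\cdots\alpha_{i_\ell}=\beta_{i_1}\cdots\beta_{i_\ell}$, then $O_{i_\ell}\cdots O_{i_1}\mathbf 1=\mathbf 1$. Otherwise this vector is at distance at least $b^{-\ell}$ from both $\mathbf 1$ and $-\mathbf 1$.*

The variable at each site is a pair $(p,c)$, where $c\in\mathbb R$ and

$$p=(e,p^1,\dots,p^7,h)\in\mathbb R\times(\mathbb R^4)^7\times\mathbb R.$$

Thus $p$ has nine blocks: a *start* block $e$, seven *transition* blocks, and a *halt* block $h$. Let $s_1,\dots,s_9$ be their squared norms. Let $\mathcal V$ consist of zero and all unit vectors supported on a single block. Define

$$U(p)=\varphi(|p|^2)+\sum_{i=1}^9f(s_i)-f(|p|^2),$$

$$E(h,c)=f(h^2+2c^2)-2f(h^2+c^2)+f(h^2)-f(2c^2)+2f(c^2).$$

**Lemma 5.** *The following hold.*

1. *$U(p)\ge\varphi(|p|^2)$, with equality if $p$ is supported on one block.*
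2. *$\mathcal DU(p)\ge\operatorname{dist}(p,\mathcal V)^2/100$.*
3. *$|E|$ and $|\mathcal DE|$ are at most $4\min\{h^2,c^2\}$.*
4. *$E$ is $c^4$ times a smooth function, and $\mathcal DE(1,c)=\frac{31}{8}c^4+O(c^6)$ as $c\to0$.*

Neighbouring sites are linked through the maps

$$L_{\rm out}p=eO_1\mathbf 1+\sum_iO_ip^i,\qquad L_{\rm in}p=\sum_ip^i+h\mathbf 1,$$

both of norm $\sqrt8$. Set $\rho=1/(40b)$ and $\kappa=10^{-5}$. With $a_n=(p_n,c_n)$ and $a_{-1}=a_{3N}=0$, define the residuals

$$r_n=L_{\rm out}p_{n-1}-L_{\rm in}p_n,\qquad r_n'=c_n-\rho(c_{n-1}+e_{n-1}),\qquad0\le n\le3N.$$

Our function is

$$F_N=\frac{|r|^2}{200}+|r'|^2+\sum_{n=0}^{3N-4}\big[U(p_n)-\kappa E(h_n,c_n)\big]+\sum_{n=3N-3}^{3N-1}|p_n|^2. \tag{7}$$

A sequence in $\mathcal V$ with zero residuals runs from a start, through transitions, to a halt. Along the way $c_n$ decays geometrically. It sets the size of the reward $\kappa E$ collected at the halt.

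### 4.2 Proof of Theorem 2

**Step 1: realization.** The function (7) has the form (2). For a single site $a=(p,c)$,

$$a^{\mathsf T}Ha=|p|^2+c^2+\frac{|L_{\rm out}p|^2+|L_{\rm in}p|^2}{200}+\rho^2(c+e)^2,$$

and $\|\Gamma\|\le8/200+\sqrt2\rho<1/12$. The $\Theta_j$ and $\tau_j$ do not depend on the correspondence problem. Hence Lemma 1 gives a fixed plant and a fixed pattern.

Lemmas 2 and 5 give $F_N\ge|p|^2/4+|r'|^2$, where $p$ now denotes the whole sequence. The recursion defining $r'$ gives

$$|c|\le\frac{|r'|+\rho|e|}{1-\rho}. \tag{8}$$

So the growth condition of Lemma 1 holds. Finally,

$$\mathcal DF_N=Z-\kappa\sum_{n=0}^{3N-4}\mathcal DE(h_n,c_n), \tag{9}$$

where

$$Z=\frac{|r|^2}{200}+|r'|^2+\sum_{n=0}^{3N-4}\mathcal DU(p_n)+\sum_{n=3N-3}^{3N-1}|p_n|^2.$$

**Step 2: there is no solution.** Fix $a$. Let $\hat p_n$ be a point of $\mathcal V$ nearest to $p_n$, except that $\hat p_n=0$ at the last three sites. Let $\hat r_n$ be the residuals of $\hat p$, and put $\hat c_n=\sum_{m<n}\rho^{n-m}\hat e_m$. By Lemma 5 and the argument for (8),

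$$|p-\hat p|^2\le100Z,\qquad|c-\hat c|^2\le2Z,\qquad|\hat r|^2\le\big(|r|+2\sqrt8\,|p-\hat p|\big)^2\le5000Z. \tag{10}$$

Consider a site $n$ with $\hat h_n\ne0$ that is preceded by a start. Let $m<n$ be the last site with $\hat e_m\ne0$, and put $\ell=n-m$. We claim that

$$\sum_{j=m+1}^n|\hat r_j|\ge b^{-\ell}. \tag{11}$$

Suppose first that every site strictly between $m$ and $n$ is a transition. The $O_i$ are isometries, so the triangle inequality bounds the sum below by the distance from some $O_{i_\ell}\cdots O_{i_2}O_1\mathbf 1$ to $\{\pm\mathbf 1\}$. Since there is no solution, Lemma 4 gives (11). Otherwise, take the last intermediate site $j$ that is not a transition. It is zero or a halt, so $L_{\rm out}\hat p_j=0$, while $|L_{\rm in}\hat p_{j+1}|=1$. Then $|\hat r_{j+1}|=1$, and (11) holds again.

Thus $|\hat r_j|\ge(2b)^{-\ell}$ for some $j\in(m,n]$. Since $|\hat c_n|\le2\rho^\ell$ and $\ell\ge n-j+1$,

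$$\hat c_n^2\le4\cdot400^{-\ell}|\hat r_j|^2\le2^{-(n-j+1)}|\hat r_j|^2.$$

A halt with no preceding start has $\hat c_n=0$. Summing the geometric weights gives

$$\sum_{n:\,\hat h_n\ne0}\hat c_n^2\le|\hat r|^2.$$

Now use $|\mathcal DE|\le4h_n^2$ where $\hat h_n=0$, and $|\mathcal DE|\le4c_n^2$ elsewhere. By (10),

$$\sum_n|\mathcal DE(h_n,c_n)|\le4|p-\hat p|^2+8|c-\hat c|^2+8|\hat r|^2\le40416\,Z.$$

Hence (9) gives $\mathcal DF_N\ge Z/2$.

It remains to show that $Z=0$ forces $a=0$. If $Z=0$, then $p=\hat p$ and all residuals vanish. The first nonzero $p_m$, if there is one, satisfies $L_{\rm in}p_m=0$ and so is a start. Each start or transition must be followed by a transition or a halt. The last sites are zero, so a halt is reached. This contradicts (11). Therefore $p=0$, and $c=0$ by (8). By Lemma 1, $\mathcal P_K$ is benign.

**Step 3: there is a solution.** Repeating a solution gives solutions $i_1,\dots,i_\ell$ of arbitrarily large length. Take $\ell$ large, let $N\ge\ell+1$, and put $\zeta=\rho^\ell$. All constants below may depend on the correspondence problem, but not on $\ell$ or $N$.

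Define $a^*$ as follows, with all unspecified coordinates equal to zero:

- $e_0=1$ and $h_\ell=1$;
- for $1\le n<\ell$, transition block $i_{n+1}$ of $p_n$ equals $O_{i_n}\cdots O_{i_1}\mathbf 1$;
- $c_n=\rho^n$ for $1\le n<3N$.

All residuals vanish except $r'_{3N}=-\rho^{3N}$, whose size is at most $\zeta^3$. Call the nonzero blocks of $p^*$ *active*. Let $X$ be the hyperplane $\{h_\ell=0\}$, and consider the compact cylinder

$$\mathcal B=\big\{\lambda a^*+\delta:\ 1\le\lambda\le1+\sqrt\zeta,\ \ \delta\in X,\ \ |\delta|\le\sqrt\zeta\big\}.$$

We show that the minimum of $F_N$ over $\mathcal B$ is attained in its interior.

*Curvature along $X$.* Split the $p$-part of $\delta\in X$ into its active part $\delta^{\rm a}$ and its inactive part $\delta^{\rm i}$. At a site with an active block, the second-order Taylor term of $U$ is $\frac34|\delta_n^{\rm i}|^2$. This uses $\varphi'(1)=\varphi''(1)=0$ and $f'(0)-f'(1)=3/4$. At a site with $p_n^*=0$, that term is $21|\delta_n^{\rm i}|^2$.

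For $n\ne\ell$, the coordinate $h_n$ is inactive and $|E|\le4h_n^2$. At site $\ell$, the Hessian of $E$ is $O(\zeta^2)$ by Lemma 5. Consequently,

$$\tfrac12\delta^{\mathsf T}\nabla^2F_N(a^*)\delta\ \ge\ \tfrac12|\delta^{\rm i}|^2+\tfrac1{200}|r(\delta)|^2+|r'(\delta)|^2-O(\zeta^2)|\delta|^2.$$

For $1\le n\le\ell$, the map $L_{\rm out}$ is isometric on the active block at site $n-1$, and $L_{\rm in}$ is isometric on the one at site $n$. Thus

$$|\delta_{n-1}^{\rm a}|\le|\delta_n^{\rm a}|+|r_n(\delta)|+\sqrt8\big(|\delta_{n-1}^{\rm i}|+|\delta_n^{\rm i}|\big).$$

Since $\delta_\ell^{\rm a}=0$, summation and Cauchy–Schwarz give $|\delta^{\rm a}|=O(\ell)\,(|r(\delta)|+|\delta^{\rm i}|)$. The $c$-part of $\delta$ is bounded by (8). So, for large $\ell$, the Hessian at $a^*$ restricted to $X$ is at least $2\gamma\ell^{-2}I$ for a constant $\gamma>0$.

The nonquadratic part of $F_N$ is a sum of identical smooth functions of single sites. Hence the Hessian varies by $O(\sqrt\zeta)$ in operator norm over $\mathcal B$. For large $\ell$,

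$$\nabla^2F_N\big|_X\succeq\gamma\ell^{-2}I\quad\text{throughout }\mathcal B. \tag{12}$$

*Gradient on the axis.* By part 1 of Lemma 5, $U$ and $\varphi(|p|^2)$ have the same gradient at $\lambda p_n^*$. This gradient is $O((\lambda-1)^2)$ at the $\ell+1$ sites with an active block, and zero elsewhere. The gradient of $E$ vanishes for $n\ne\ell$ and is $O(\zeta^3)$ at site $\ell$. Including the one nonzero residual, we get

$$|\nabla F_N(\lambda a^*)|=O\big(\sqrt\ell\,(\lambda-1)^2+\zeta^3\big). \tag{13}$$

*The boundary of $\mathcal B$.* Let $a^\circ=\lambda a^*+\delta$ minimize $F_N$ over $\mathcal B$. Since $F_N(a^\circ)\le F_N(\lambda a^*)$, Taylor's theorem with (12) and (13) gives

$$|\delta|=O\big(\ell^{5/2}(\lambda-1)^2+\ell^2\zeta^3\big)=O(\ell^{5/2}\zeta).$$

In particular $|\delta|<\sqrt\zeta$ for large $\ell$. It remains to exclude the two ends of the cylinder.

Suppose $\lambda=1$. Then $|\delta|=O(\ell^2\zeta^3)$. The function $\mathcal DU$ is smooth, nonnegative and zero on $\mathcal V$, so $Z=O(|\delta|^2+\zeta^6)$. The terms $|\mathcal DE|$ with $n\neq\ell$ sum to at most $4|\delta|^2$. At site $\ell$ we have $h_\ell=1$ and $c_\ell=\zeta(1+o(1))$. By (9) and Lemma 5,

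$$\mathcal DF_N(a^\circ)\le O(\ell^4\zeta^6)-3\kappa\zeta^4<0.$$

Scaling $a^\circ$ up slightly stays in $\mathcal B$ and lowers $F_N$, a contradiction.

Suppose $\lambda=1+\sqrt\zeta$. Then $\operatorname{dist}(p_\ell,\mathcal V)\ge\sqrt\zeta$, so $Z\ge\zeta/100$. On the other hand,

$$\sum_n|\mathcal DE(h_n,c_n)|\le4|\delta|^2+4c_\ell^2=O(\ell^5\zeta^2).$$

Thus $\mathcal DF_N(a^\circ)>0$. Scaling $a^\circ$ down slightly gives another contradiction.

Therefore $a^\circ$ is a nonzero local minimizer of $F_N$. One sufficiently large $\ell$ works for every $N\ge\ell+1$, and Lemma 1 completes the proof. ∎

### 4.3 Consequences for tests of unique stationarity

**Corollary 1.** *Fix the plant and pattern of Theorem 2, and take rational weights $(M,R,M_{\mathrm f})$ as input.*

1. *It is undecidable whether $\mathcal P_K$ is US for every $N$. The same holds for "all sufficiently large $N$" and for "infinitely many $N$".*
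2. *Among weights for which US fails at some horizon, the first such horizon is not bounded by any computable function of the input length.*
3. *Consider any algorithm, not necessarily terminating, that accepts only weights for which $\mathcal P_K$ is US at every horizon. It fails to accept some weights for which $\mathcal P_K$ is benign at every horizon.*

*Proof.* The first statement follows directly from Theorem 2. US is decidable at each fixed horizon, since the theory of the reals is decidable. A computable bound in the second statement would therefore contradict the first. If the third statement failed, we could run the algorithm on the weights of Theorem 2 in parallel with a search for a solution. This would decide the correspondence problem. ∎

The third statement covers, for example, any effectively enumerable hierarchy of semidefinite or sum-of-squares conditions that certify US for all horizons.

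## 5 Conclusions

Under sparsity constraints, both tests of [6] run in polynomial time, and neither certifies a problem outside QI. An exact test of US at a given horizon would decide the existential theory of the reals. An exact test covering all horizons does not exist, even for one fixed stable plant. Knowing the optimal controller removes neither obstacle.

Our results concern exact tests. The spurious minima we construct are very shallow, and we do not address tests that assume a fixed robustness margin. The number of agents grows with the input in Theorem 1 and equals 51 in Theorem 2. It would be interesting to determine what can be decided for two agents.

## Appendix

### Proof of Lemma 1

*The instance.* Write $\Theta_j=P_j^{\mathsf T}P_j$ with $P_j$ rational and possibly rectangular. To do this in polynomial time, take a rational $LDL^{\mathsf T}$ factorization, write each positive pivot $k/l$ as $kl/l^2$, and expand $kl$ in binary. Every power of two is a sum of at most two squares. Choose a rational $\theta>0$ such that

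$$\Xi:=\theta\sum_{\tau_j>0}\tau_j\Theta_j\preceq I/4.$$

In this proof, signals are indexed by sites. Let the $\eta_m$ be independent $\mathcal N(0,1/3)$ variables. There are three *transmitters* $i=0,1,2$. At time $t$, transmitter $i$ serves site $n=3t+i$. It measures

$$y_n=\eta_n+\eta_{n+1}+v_n,\qquad v_n\sim\mathcal N(0,1/3),$$

and applies an input $u_n\in\mathbb R^d$. Put $u_n=0$ for $n<0$.

For each pair $(i,j)$ there is a *receiver*, which serves site $n=3t+i$ at time $t+1$. It measures $P_ju_n+v_{n,j}$, with $v_{n,j}\sim\mathcal N(0,I)$. Its input $\tilde u_{n,j}$ is compared with the target

$$z_{n,j}=\begin{cases}P_ju_n,&\tau_j>0,\\ \frac32(\eta_n+\eta_{n+1}),&\tau_j<0.\end{cases}$$

The state $x_t$ stores:

- $\eta_m$ for $3t-3\le m\le3t+3$;
- $u_m$ for $3t-4\le m\le3t-1$;
- the errors $z_{m,j}-\tilde u_{m,j}$ for $3t-6\le m\le3t-4$.

Three new variables $\eta_m$ enter as process noise at each step. In $x_0$, the input and error entries are zero. The update is linear and time-invariant. Without inputs and noise, the first two registers empty in three steps and the errors one step later. So $A^4=0$.

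Each transmitter has input weight $H-\Xi-I/2\succeq I/4$. Receiver $(i,j)$ has input weight $\theta(1+\theta)|\tau_j|I$. The state cost gives weight $(1+\theta)|\tau_j|$ to each stored squared error. For $3t-3\le n\le3t-1$, it also contains

$$\tfrac14|u_n|^2+\tfrac14|u_{n-1}|^2+6u_n^{\mathsf T}\Gamma u_{n-1},$$

which is nonnegative because $\|\Gamma\|\le1/12$. The terminal cost is the state cost plus $\frac14|u_{3N-1}|^2+\sum_{n=3N-3}^{3N-1}u_n^{\mathsf T}\Xi u_n$. Adding all terms, $J$ is the expectation of

$$\sum_{n=0}^{3N-1}\big(u_n^{\mathsf T}Hu_n+6u_n^{\mathsf T}\Gamma u_{n-1}\big)-\sum_{n=0}^{3N-4}u_n^{\mathsf T}\Xi u_n+\sum_{n=-3}^{3N-4}\sum_j(1+\theta)|\tau_j|\big(|z_{n,j}-\tilde u_{n,j}|^2+\theta|\tilde u_{n,j}|^2\big). \tag{14}$$

*Stationary controllers use no memory.* An entry of $\mathbf K$ has *lag* $k$ if it multiplies a measurement that is $k$ steps old. Let $\mathbf K^{(\lambda)}$ be obtained by multiplying the entries of lag $k$ by $\lambda^k$. Then $\mathbf K^{(0)}$ is the memoryless part of $\mathbf K$.

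Fix a scalar noise variable with index $m$, that is, $\eta_m$, $v_m$ or a component of some $v_{m,j}$. We claim that, under this scaling, each of its nonzero coefficients in $u_n$, $u_{n-1}$, $z_{n,j}$ and $\tilde u_{n,j}$ is multiplied by $\lambda^k$, where

$$k=\lfloor(n-m+1)/3\rfloor.$$

Indeed, among the transmitter measurements the variable enters at most $y_m$ and $y_{m-1}$. Its lag in $u_n$ or $u_{n-1}$ is therefore an integer among $(n-m-1)/3$, $(n-m)/3$ and $(n-m+1)/3$, and the only such integer is $k$. In the target $\frac32(\eta_n+\eta_{n+1})$ the coefficients are constants, and $k=0$. Finally, a receiver entry of lag $k'$ multiplies $P_ju_{n-3k'}+v_{n-3k',j}$, whose nonzero coefficients scale by $\lambda^{k-k'}$. This proves the claim.

By its stagewise definition, the cost is a sum over $n$ of positive semidefinite quadratic forms in these signals. The noise variables are independent with mean zero, so

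$$J(\mathbf K^{(\lambda)})=\sum_{k\ge0}\lambda^{2k}J_k(\mathbf K),\qquad J_k(\mathbf K)\ge0.$$

Every free entry of $\mathbf K$ is itself the coefficient of a sensor noise in an input. Since $R\succ0$, there is $\gamma>0$ with

$$\sum_{k\ge1}J_k(\mathbf K)\ge\gamma\|\mathbf K-\mathbf K^{(0)}\|_F^2.$$

Differentiating at $\lambda=1$ shows that every stationary point is memoryless.

*Eliminating the receivers.* A memoryless controller consists of transmitter gains $a$, with $u_n=a_ny_n$, and receiver gains $Y$. We have $\mathbb Ey_n^2=1$ and $\mathbb Ey_ny_{n-1}=1/3$. So the first sum in (14) has the first sum in (2) as its expectation.

For fixed $a$, the cost is a strongly convex quadratic in $Y$, uniformly in $a$, because each receiver measurement has covariance at least $I$. Let $\hat z$ be the conditional mean of a receiver's target $z$ given its current measurement. Its optimal input is $\hat z/(1+\theta)$, at cost

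$$(1+\theta)|\tau_j|\,\mathbb E|z|^2-|\tau_j|\,\mathbb E|\hat z|^2.$$

For $n<0$ this is a constant. For $n\ge0$, put $s=|P_ja_n|^2$. The conditional mean $\hat y$ of $y_n$ has variance $f(s)$.

- If $\tau_j>0$, then $\hat z=P_ja_n\hat y$. Since $sf(s)=s-f(s)$, the cost is $\theta\tau_js+\tau_jf(s)$. The terms $\theta\tau_js$ cancel the sum involving $\Xi$ in (14).
- If $\tau_j<0$, then $\mathbb E[z\mid y_n]=y_n$, so $\hat z=\hat y$. The cost is a constant plus $\tau_jf(s)$.

The optimal receiver gains $Y(a)$ are smooth, and $Y(0)=0$. After decreasing $\gamma$ if necessary, every $\mathbf K$ with memoryless part $(a,Y)$ therefore satisfies

$$J(\mathbf K)-J(0)\ \ge\ F_N(a)+\gamma\|Y-Y(a)\|_F^2+\gamma\|\mathbf K-\mathbf K^{(0)}\|_F^2, \tag{15}$$

with equality at the memoryless controller $(a,Y(a))$.

By (15) and the growth condition, zero is the unique global minimizer. Moreover, $J$ grows quadratically near zero, so its Hessian there is positive definite. A stationary point is memoryless and satisfies $Y=Y(a)$ and $\nabla F_N(a)=0$. This proves parts 1 and 2. If $a\ne0$ is a local minimizer of $F_N$, then (15) shows that $(a,Y(a))$ is a nonzero local minimizer of $J$. This proves part 3. ∎

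### Proof of Lemma 2

Direct computation gives

$$\frac{\varphi(s)}s=1+\frac{20-4s}{(1+s)(1+3s)},\qquad\varphi'(s)=\frac{3(s-1)^2(3s^2+14s+7)}{(1+s)^2(1+3s)^2}.$$

The stated derivative values follow. The first expression is at least $1/2$ because $3s^2-4s+41>0$. Since $3(3s^2+14s+7)\ge(1+3s)^2$ and $(r+1)^2\ge1+s$,

$$s\varphi'(s)\ge\frac{r^2(r-1)^2}{1+r^2}.$$

Finally, $\max\{r,|r-1|\}^2\ge(1+r^2)/5$, which gives (3). ∎

### Proof of Lemma 3

Let the given forms be $\psi_j(\chi)$, with $\chi\in\mathbb R^\nu$ and $\nu\ge2$. We use the following case of [21, Theorem 1]. If an integer polynomial of degree at most four has coefficients bounded in absolute value by $\Lambda_0\ge2\nu+2$, then its minimum on the unit sphere is zero or has absolute value at least $(16\Lambda_04^\nu)^{-\nu8^\nu}$. So we can compute a polynomially bounded integer $k\ge1$ such that an unsolvable system satisfies

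$$\sum_j\psi_j(\chi)^2\ge2^{-2^k}|\chi|^4.$$

Let $a=(\chi,e,\omega,c_1,\dots,c_k)$, and write $c_0=e$ and $c=c_k$. Consider the forms

$$\psi_j(\chi),\qquad e^2-|\chi|^2,\qquad e^2-\omega^2-\sum_{i=1}^kc_i^2,\qquad4ec_{i+1}-c_i^2\quad(0\le i<k). \tag{16}$$

If the system is solvable, take a unit solution $\chi$, $e=1$ and $c_{i+1}=c_i^2/4$. Then $c>0$ and $\sum_{i\ge1}c_i^2<1$, so a suitable $\omega$ makes all forms vanish.

Suppose the system is unsolvable. Let $|a|=1$, and let $\delta$ be the Euclidean norm of the values (16). We claim that $\delta>0$ and $c^4\le64\delta^2$. This is clear if $\delta\ge1/8$.

If $\delta<1/8$, adding the second and third forms gives $|3e^2-1|<1/4$. Hence $1/4<e^2<1/2$ and $|\chi|^2>1/8$, so $64\delta^2>2^{-2^k}$. Also,

$$|c_{i+1}|\le\tfrac12(c_i^2+\delta)\le\max\{c_i^2,\delta\}.$$

By induction, $c_i^2\le\max\{2^{-2^i},\delta^2\}$. Thus $c^4\le c^2\le64\delta^2$, as claimed.

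Let the integer $\Lambda$ bound the sum of the absolute coefficients of each form in (16). Divide the forms by $\Lambda$ to obtain the $q_j$, and put $\kappa=1/(20000\Lambda^2)$. Part 2 follows by homogeneity. ∎

### Proof of Lemma 4

Let $\alpha$ and $\beta$ be the two concatenations. The vector in question is $\pi(\alpha)^{-1}\pi(\beta)$, and it lies in $b^{-\ell}\mathbb Z^4$. It suffices to show that it differs from $\pm\mathbf 1$ when $\alpha\ne\beta$.

Cancel the common prefix of $\alpha$ and $\beta$. What remains is $5^{-k}$ times a product of $k\ge1$ factors $3\pm4\mathrm i$ or $3\pm4\mathrm j$, with no two adjacent factors conjugate. Modulo 5, the integer quaternions form the ring of $2\times2$ matrices over $\mathbb F_5$, and the squared norm is the determinant. Each factor therefore has rank one. The product of two adjacent factors has real part $-7$ or $9$, so it is nonzero modulo 5. A product of rank-one matrices is nonzero whenever all adjacent products are. Hence the full product is not $\pm5^k$. ∎

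### Proof of Lemma 5

Part 1 follows from subadditivity of $f$.

For part 2, put $s=|p|^2=r^2$. Then

$$\mathcal DU=s\varphi'(s)+\sum_is_i\Big[\frac1{(1+s_i)^2}-\frac1{(1+s)^2}\Big],$$

and every term is nonnegative. If $r\le1/2$ or $r\ge2$, then (3) gives $\mathcal DU\ge r^2/20\ge\operatorname{dist}(p,\mathcal V)^2/20$.

Otherwise, choose a largest block and let $\sigma$ be the total squared norm of the others. Each of them has $s_i\le s/2$. By the mean value theorem, its bracket is at least $s/(1+s)^3\ge4/125$. Hence

$$\mathcal DU\ge\tfrac15(r-1)^2+\tfrac4{125}\sigma.$$

Normalizing the largest block and deleting the others gives

$$\operatorname{dist}(p,\mathcal V)^2\le(\sqrt{s-\sigma}-1)^2+\sigma\le2(r-1)^2+3\sigma.$$

Part 2 follows.

For part 3, put $s=h^2$ and $t=c^2$. The function $E$ is a signed sum of four increments of $f$ of length $s$. It is also a signed sum of four increments of length $t$. The same holds for $\mathcal DE$ with $g$ in place of $f$. Both $f$ and $g$ are 1-Lipschitz on $[0,\infty)$, which gives the bounds.

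For part 4, write

$$E=t^2\int_0^1\!\!\int_0^1\big[f''(s+t(\xi+\xi'))-f''(t(\xi+\xi'))\big]\,d\xi\,d\xi'.$$

The same formula with $g$ gives $\mathcal DE$. Since $g''(s)=(2s-4)/(1+s)^4$, we have $g''(1)-g''(0)=31/8$. ∎
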